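# Nested Sparsity and the Price of Never Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Routed networks, such as mixture-of-experts (MoE) transformers, use only a few of their modules on each input. This suggests that they could also learn each new sample by rewriting only a few modules. In this work, we determine when this is possible without forgetting. For linear modules, we give an exact formula for the minimax number of rewrites under every routing pattern. Under top-2 routing, every learner must rewrite on average a fraction $1-\ln 2\approx 31\%$ of *all* experts per new sample, even on i.i.d. data, against $50\%$ for a dense network. Under nested routing, the number of rewrites is exactly the average depth of the routing tree, however many experts there are. We also show that nesting is necessary: for wide modules, the cost of every pattern equals the depth of its best nesting, up to a logarithmic factor. Finally, we extend this characterization to arbitrary nonlinear modules, with an upper bound that covers softmax attention, learned routers, and noisy data.

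## 1 Introduction

**Conditional computation and continual learning.** Sparse representations have long been proposed as a remedy for forgetting (French, 1991). Recent methods apply this idea to language models by updating a few experts or memory slots for each new piece of data (Lin et al., 2025). However, a module is shared by many inputs. Rewriting it disturbs their predictions, and repairing these may require rewriting other modules in turn. A sparse forward pass therefore need not give a sparse update.

**Nested sparsity.** Chu, Pai, and Ma (2026) introduced Nestor, in which a router selects columns, each column owns its experts, and tokens attend only within their columns. They observe that it forgets slightly less than an MoE transformer. Their analysis compares two one-layer linear predictors with known routing labels. Its compute multiplier is bounded independently of the number of experts per column, and they note that its gap in forgetting vanishes when one redundant matrix is frozen. This leaves open *whether nesting has an advantage in continual learning that no training algorithm can remove, and whether any other form of routing has the same advantage.*

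**Learning without forgetting.** An ideal continual learner fits each new sample while remaining correct on all earlier ones (Peng et al., 2023). We count the modules that such a learner must rewrite. We allow it unlimited computation and full replay, so a lower bound on this count is a property of the architecture.

**Our contributions.** We characterize this cost for every routing pattern on $n$ modules.

- **An exact formula** (Section 3). For linear modules, the minimax cost is the value of an explicit integer program. For wide modules, this value is within a factor $O(\log n)$ of the average depth of the best nesting.
- **An unbounded separation at equal sparsity** (Section 3). With $A\ge2$ active modules, nested routing costs at most $A$ rewrites per sample. Standard MoE routing costs $\Theta(n)$, and we find the leading constant.
- **Nonlinear modules and learned routers** (Section 4). The characterization holds for arbitrary modules, up to logarithmic factors. In a nested transformer, the cost per stored bit depends only on the number of levels and of active modules.

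Together, these results show that sparse updates without forgetting are possible on all streams essentially when the routing can be nested. Related work is discussed in Appendix A, and formal statements and proofs are in Appendix B.

## 2 Routing Patterns and Nesting Depth

**Routing patterns.** The weights $\theta=(\theta_v)_{v\in[n]}$ are divided into $n$ modules of equal size. A *route* is a nonempty set of modules on which one prediction may depend. This includes modules that affect the prediction through attention to other tokens. A *routing pattern* $\mathcal H$ is a family of routes whose union is $[n]$. A route *meets* a set $S$ if they intersect. We write $|w|$ for the number of modules on which a vector $w$ is nonzero.

**Nesting depth.** A *nesting* of $\mathcal H$ is a rooted forest $F$ on $[n]$ in which each route lies on one root-to-leaf path. Let $F_v$ consist of $v$ and its descendants. The average depth of $F$, with roots at depth one, and the *nesting depth* of $\mathcal H$ are

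$$d(F)\doteq\frac1n\sum_v|F_v|,\qquad d(\mathcal H)\doteq\min_F d(F).$$

We call $\mathcal H$ *nested* if its routes are exactly the root-to-leaf paths of a forest. For example, a shared root with columns and private experts has depth less than $3$.

**Fractional nesting depth.** A *cover* is a probability distribution of a route $e\in\mathcal H$ and a *level* $t\in[n]$ such that

$$\Pr\big[e\text{ meets }S\text{ and }t\le|S|\big]\ \ge\ \frac{|S|}{n}\qquad\text{for all nonempty }S\subseteq[n].\tag{1}$$

Let $d^*(\mathcal H)$ be the largest value of $\mathbb E\,t$ over covers. Let $d_m^*(\mathcal H)$ be the same maximum over covers whose probabilities are multiples of $1/(mn)$.

## 3 The Exact Price of Never Forgetting

**Setup.** We begin with linear modules. This model is exact when we edit the output matrices of the experts in one layer, and it is the linearization of a deep network with fixed routing.

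**Model 1.** Each module holds $\theta_v\in\mathbb R^m$. Sample $i$ consists of a route $e_i$, an input $x_i\in\mathbb R^{mn}$ supported on the modules of $e_i$, and a label $y_i=\langle x_i,\theta^\star\rangle$. The learner chooses initial weights $\theta^0$. After sample $i$, it must output weights $\theta^i$ that fit samples $1,\dots,i$, and it pays $|\theta^i-\theta^{i-1}|$ *rewrites*.

A sample is *informative* if its input is outside the span of the earlier inputs. At most $mn$ samples are informative, and the others are fit automatically. We therefore define the *price* of $\mathcal H$ as

$$\rho_m(\mathcal H)\doteq\frac1{mn}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \mathbb E[\text{total rewrites}].$$

Learners may be randomized, and streams are fixed in advance.

**Theorem 1 (Informal version of Theorem 4).** *For every pattern, $\rho_m=d_m^*$. For nested patterns, this is exactly the average depth. For every pattern with sufficiently wide modules,*

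$$\frac{d(\mathcal H)}{O(\log n)}\ \le\ \rho_m(\mathcal H)\ \le\ d(\mathcal H).$$

The level in (1) is the number of modules that a sample forces the learner to rewrite. Condition (1) says that the $m|S|$ free parameters of a set $S$ must be used up by samples that cost at most $|S|$.

**Standard MoE routing is almost as costly as a dense network.** Call a random route *$A$-flat* if it misses each set $S$ with probability at most $(1-|S|/n)^A$. Uniform top-$A$ routing is an example. Define

$$\varphi(s)\doteq\frac{s}{1-(1-s)^A},\qquad c_A\doteq1-\int_0^1\varphi(s)\,ds .$$

Then $c_2=1-\ln2$, $c_3=1-\pi/(3\sqrt3)$, and $c_A\to1/2$.

**Theorem 2 (Informal version of Theorem 5).** *On i.i.d. samples with $A$-flat routes and $m\gg\log n$, every learner rewrites on average at least $(c_A-o(1))\,n$ modules per informative sample. No pattern with at most $A$ modules per route has price above $c_An+A$.*

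| Architecture with linear modules | Rewrites per informative sample |
|---|---|
| Dense network | $(n+1)/2$ |
| Top-8 MoE layer | $\approx0.480\,n$ |
| Top-3 MoE layer | $\approx0.395\,n$ |
| Top-2 MoE layer | $\approx0.307\,n$ |
| $L$ top-$K$ layers, routed independently ($KL\ge2$) | $\approx c_{KL}\,n$ |
| Top-1 experts, then dense attention over $A\ge2$ tokens | $\approx c_A\,n$ |
| Top-1 experts, then attention among tokens of the same expert | $1$ |
| Shared root, top-1 columns, top-1 private experts | $<3$ |

The approximate entries are the leading terms for $n\gg A$ and $m\gg\log n$.

**Both parts of nesting are needed.** Two independent top-1 decisions already cost a constant fraction of the network. So does one top-1 decision followed by dense attention, because a prediction then depends on the experts of its context. A constant price is obtained when the second decision refines the first and the attention map follows the routing.

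The trained Nestor models activate several columns per token, so they are not nested in our sense. Indeed, with two active columns, one can pair any expert in the first half of the columns with any expert in the second half, which is $2$-flat on the experts. This is compatible with the small reported advantage in forgetting ($3\%$), although our theorems do not predict that number.

## 4 Nesting Enables Continual Learning with Learned Routers

**Setup.** We now let the modules compute arbitrary functions.

**Model 2.** Each module holds $b$ bits. Sample $i$ is a loss $\ell_i(\theta)=\sum_{e\in\mathcal H}\ell_{i,e}(\theta)$, where $\ell_{i,e}$ takes values in $[0,\infty]$ and depends only on the modules in $e$. Let $L_i\doteq\ell_1+\dots+\ell_i$ and $L_i^\star\doteq\min_\theta L_i(\theta)$, and assume $L_i^\star<\infty$.

A loss with values in $\{0,\infty\}$ is a *hard constraint*, such as the requirement that every token of a sequence be predicted within a tolerance. Let $\rho_b^{\rm bit}(\mathcal H)$ be the minimax expected number of rewrites needed to satisfy all past hard constraints at all times, divided by $bn$.

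**Nested transformers.** Consider a rooted tree in which each node holds an arbitrary causal network and a router, and may also use the weights of its ancestors. The root receives the whole sequence. Each node processes only the subsequence it receives and sends each token to one child. The leaves make the predictions. One layer of Nestor with one active column and one active private expert is the case of three levels.

By induction on depth, the subsequence that reaches a node, together with its features, depends only on the weights of that node's ancestors. Hence the loss of a sequence is a sum over leaves of functions of one path, *for every value of the router weights*. Nested transformers are therefore instances of Model 2, with no routing labels.

**Theorem 3 (Informal version of Theorem 6).** *A nested transformer with $h$ levels and $A$ active modules can be trained without forgetting, routers included, with at most $hA$ rewrites per stored bit. For every pattern with sufficiently large modules,*

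$$\frac{d(\mathcal H)}{O(\log n)}\ \le\ \rho_b^{\rm bit}(\mathcal H)\ \le\ O(\log n)\,d(\mathcal H).$$

*The logarithm in the upper bound cannot be removed.*

The learner samples each node from a Gibbs distribution whose temperature is proportional to the size of its subtree. Widely shared modules therefore change rarely. On noisy data, the same learner stays close to the loss of joint training at all times.

## 5 Conclusion

In this work, we determined how many modules a routed network must rewrite in order to learn without forgetting. The answer is governed by the depth of its best nesting. At equal sparsity, this depth ranges from a constant for nested routing to a constant fraction of the network for standard MoE routing.

Our analysis has limitations. First, each architecture learns a target of its own form, so we compare the cost of updates and not expressiveness. Second, we require every sample to be learned promptly and retained in the routed weights. Guarantees on average loss alone, or an external memory, can be cheaper. Third, the lower bounds concern linear modules, worst-case nonlinear modules, and smooth networks near fixed weights. Finally, our learner for nonlinear modules takes time exponential in the number of active bits. Whether gradient methods can approach its guarantee is open.

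---

# Appendix

## A Related Work

**Theory of continual learning.** Evron et al. (2022) bound the forgetting of successive projections, and Peng et al. (2023) study learners that never forget. Knoblauch et al. (2020) and Chen et al. (2022) prove hardness results and memory lower bounds. Li et al. (2025) and Chu et al. (2026) analyze particular training rules on particular routed models. To our knowledge, no earlier work characterizes the number of rewrites over all learners and routing patterns.

**Sparse constraints and codes.** Han et al. (2026) determine the best distance of a code with a prescribed parity-check support through Hall's theorem. Lemma 2(i) is a block version of their criterion. Separators limit the parameters of local codes (Bravyi et al., 2010), and Baspin (2023) gives partial converses. Montanari and Semerjian (2006) study minimal rearrangements in random parity systems. Haeupler et al. (2026) maintain solutions with few changes under local lemma conditions, which our streams need not satisfy.

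**Hierarchical decompositions.** The quantity $n\,d(\mathcal H)$ is the total-depth analogue of treedepth, introduced by Høgemo et al. (2021). We round our linear program using spreading metrics (Even et al., 2000) and the random partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004).

**Switching costs.** Our nonlinear learner combines the lazy resampling of Geulen et al. (2010) with a multiscale conditional entropy, as used by Coester and Lee (2019). The lower bound on binary trees adapts the chunking and random-walk ideas of Bubeck et al. (2023).

## B Theoretical Analysis

### B.1 Formal Statements

Let $\varepsilon_m\doteq C_0\,n\sqrt{\ln(2mn)/m}$ for a sufficiently large absolute constant $C_0$. A random input supported on a route $e$ is *nondegenerate* if $\Pr[\langle w,x\rangle=0]=0$ for every $w$ that is nonzero on some module of $e$.

**Theorem 4.** *Let $\mathcal H$ be any pattern and $m\ge1$.*

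*(a) $\rho_m=d_m^*$. This price is attained by the learner that always rewrites as few modules as possible.*

*(b) $d^*-\varepsilon_m\le\rho_m\le d^*$.*

*(c) $d/(16(1+\ln n))\le d^*\le d$. If $\mathcal H$ consists of the root-to-leaf paths of $F$, then $\rho_m=d(\mathcal H)=d(F)$.*

**Theorem 5.** *(a) If every route has at most $A$ modules, then $\rho_m\le c_An+A$.*

*(b) Let $(e_i,x_i)_{i\ge1}$ be i.i.d., with $e_i$ $A$-flat and $x_i$ nondegenerate given $e_i$. Let $\theta^\star$ be an independent standard Gaussian. Then $d^*\ge c_An$, and every learner makes at least $mn(c_An-\varepsilon_m)$ rewrites in expectation.*

**Theorem 6.** *(a) In Model 2, partition the modules among the nodes of a rooted forest with $h$ levels, so that each route is contained in the nodes of one root-to-leaf path. Let node $v$ hold $k_v$ modules and its subtree hold $s_v$ modules, and let $B\doteq b\ln2\sum_vk_vs_v$. For every $\Delta>0$, there is a learner such that, for every stream and every $i$,*

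$$\mathbb E\,L_i(\theta^i)\le L_i^\star+\Delta,\qquad \mathbb E[\text{rewrites up to time }i]\le hB\,(1+L_i^\star/\Delta).$$

*On hard constraints, it almost surely never forgets and makes at most $hB$ rewrites in expectation.*

*(b) For every pattern, $(d^*-\varepsilon_b)/2\le\rho_b^{\rm bit}\le2(1+\log_2n)\,d$.*

*(c) For the paths of the complete binary tree with $h$ levels and $b\ge7\max(h,256)$, we have $\rho_b^{\rm bit}=\Theta(h^2)$.*

**Interpretation of Theorem 4.** Since $\rho_m\ge1$, part (b) gives $\rho_m\ge d^*/2$ whenever $\varepsilon_m\le1$. Theorem 1 therefore holds once $m$ exceeds a constant times $n^2\log(2n)$.

**Interpretation of Theorem 5.** Consider $L$ layers with $n/L$ experts each and independent uniform top-$K$ routing. A route misses a set with $k_l$ experts in layer $l$ with probability at most $\prod_l(1-k_lL/n)^K$. By the AM–GM inequality, it is $KL$-flat. In one layer, the input has blocks $\alpha_vz$. It is nondegenerate when the token $z$ and the gates $\alpha$ are independent and have densities, the latter on the simplex.

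If $A$ independent tokens with densities use independent uniform experts, uniform attention predicts $A^{-1}\sum_j\langle\theta_{v_j},z_j\rangle$. Its route $\{v_1,\dots,v_A\}$ is $A$-flat, and its input is nondegenerate.

**Interpretation of Theorem 6.** If each path holds at most $A$ modules, then $\sum_vk_vs_v\le nA$. This gives the bound $hA$ of Theorem 3. In part (c), $d=\Theta(h)=\Theta(\log n)$, so the upper bound in (b) is tight up to a constant.

### B.2 Proof of Theorem 4

Consider inputs $x_1,\dots,x_N$ over $\mathbb R$ or $\mathbb F_2$, with levels $t_1\le\dots\le t_N$ in $[n]$. We call this list *rigid* if no nonzero $w$ is orthogonal to all $x_i$ with $t_i\le|w|$.

**Lemma 1.** *On a rigid real list with standard Gaussian $\theta^\star$, every learner almost surely pays at least $\sum_it_i-n(N-mn)$. Over $\mathbb F_2$ with uniform $\theta^\star$, it pays at least half of this in expectation.*

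*Proof.* A rigid list spans the space, so exactly $mn$ samples are informative. The levels of the others sum to at most $n(N-mn)$.

Given the past, the label of an informative sample $i$ has a density, or is a uniform bit. So $\theta^{i-1}$ is wrong on it with probability $1$, or $1/2$. In that event $w=\theta^i-\theta^{i-1}$ is nonzero and orthogonal to all earlier inputs. These include every input of level less than $t_i$, so rigidity gives $|w|\ge t_i$. ∎

**Lemma 2.** *Suppose that each nonempty $S$ is met by at least $(m+\sigma)|S|$ of the routes $e_i$ with $t_i\le|S|$, where $\sigma\ge0$.*

*(i) Independent nondegenerate real inputs on these routes are almost surely rigid.*

*(ii) Independent uniform inputs over $\mathbb F_2$ on these routes fail to be rigid with probability at most $(1+2^{-\sigma})^n-1$.*

*Proof. Part (i).* Fix $S$. Join each of its $m|S|$ coordinates to the samples of level at most $|S|$ whose route contains that coordinate's module. The hypothesis, applied to subsets of $S$, gives Hall's condition. So the coordinates can be matched to distinct samples.

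The determinant of the matched inputs, restricted to $S$, is multilinear in them. It is nonzero when each input is its matched coordinate vector. Replace these vectors by the random inputs one at a time. By nondegeneracy, the determinant almost surely stays nonzero. Hence no $w$ with support $S$ violates rigidity.

*Part (ii).* At most $2^{m|S|}$ vectors have support exactly $S$. Each is orthogonal to all inputs of level at most $|S|$ with probability at most $2^{-(m+\sigma)|S|}$. Sum over $S$. ∎

**Lemma 3.** *Let $\Lambda\doteq\ln(2mn)$ and $\sigma\doteq\lceil5\sqrt{m\Lambda}\,\rceil$. Draw $N=(m+2\sigma)n$ independent pairs from a cover and sort them stably by level. Draw the inputs and $\theta^\star$ as in Lemmas 1 and 2. Then every learner pays at least $mn(\mathbb E\,t-\varepsilon_m)$ in expectation over $\mathbb R$, and at least half of this over $\mathbb F_2$.*

*Proof.* We may assume $\Lambda\le m$, since otherwise $\varepsilon_m\ge n$. Then $\sigma^2\ge2(m+2\sigma)\Lambda$. By (1), the number of pairs that meet $S$ with level at most $|S|$ is binomial with mean at least $(m+2\sigma)|S|$. By the Chernoff bound, it is below $(m+\sigma)|S|$ with probability at most

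$$\exp\Big(-\frac{\sigma^2|S|}{2(m+2\sigma)}\Big)\le(2mn)^{-|S|}.$$

These probabilities sum to at most $1/m$. The probability in Lemma 2(ii) is also at most $1/m$. So the list is rigid with probability at least $1-2/m$.

Since $\sum_it_i\le nN$, Lemma 1 gives an expected cost of at least $N\,\mathbb E\,t-2nN/m-2\sigma n^2$, or half of this. The last two terms are $O(n^2\sqrt{m\Lambda})$. ∎

**Proof of Theorem 4.**

*Part (a), upper bound.* Append coordinate vectors to the stream until there are $mn$ informative samples. For each informative $i$, let

$$t_i\doteq\min\big\{|w|:\ \langle x_j,w\rangle=0\text{ for all }j<i,\ \ \langle x_i,w\rangle\ne0\big\}.$$

Adding a multiple of a minimizer fits sample $i$ and preserves the earlier samples. So the stated learner pays at most $\sum_it_i$.

We claim that the uniform distribution on these $mn$ pairs $(e_i,t_i)$ is a cover. Otherwise, some $S$ is met by fewer than $m|S|$ informative samples of level at most $|S|$. Then some nonzero $w$ supported in $S$ is orthogonal to every informative input of level at most $|S|$.

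The inputs span the space, so there is a first $i$ with $\langle x_i,w\rangle\ne0$. This sample is informative, and $t_i\le|w|\le|S|$. This contradicts the choice of $w$. Hence $\sum_it_i\le mn\,d_m^*$.

*Part (a), lower bound.* Write an optimal cover for $d_m^*$ as a list of $mn$ pairs sorted by level. Apply Lemma 2(i) with $\sigma=0$, and then Lemma 1. Every learner pays at least $mn\,d_m^*$ on this random stream, and hence in expectation on some fixed stream.

*Part (b).* The upper bound is $d_m^*\le d^*$, and the lower bound is Lemma 3.

*Part (c), upper bound.* Fix a nesting $F$, a cover, and $k\in[n]$. The maximal subtrees $F_v$ of size at most $k$ are disjoint, and each route meets at most one of them. Summing (1) over these subtrees gives

$$\Pr[t\le k]\ge\tfrac1n\,\#\{v:|F_v|\le k\}.$$

This holds for all $k$, so $\mathbb E\,t\le d(F)$.

*Part (c), nested patterns.* Draw $v$ uniformly, let $e$ be a fixed root-to-leaf path through $v$, and let $t=|F_v|$. We check (1). Let $u\in S$ have no proper ancestor in $S$, and put $k=|S\cap F_u|$.

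The $k$ vertices of $F_u$ with the smallest subtrees form a set closed under taking descendants. So each has level at most $k\le|S|$, and its route passes through $u$. The subtrees $F_u$ are disjoint and cover $S$, which proves (1). Thus $d(F)\le d_m^*\le d^*\le d(\mathcal H)\le d(F)$.

*Part (c), lower bound: the dual.* By linear programming duality, there are $\alpha\in\mathbb R$ and $\lambda_S\ge0$ with $d^*=\alpha-\frac1n\sum_S\lambda_S|S|$ and

$$\lambda\{S:\ e\text{ meets }S,\ |S|\ge t\}\le\alpha-t\qquad\text{for all }e\in\mathcal H,\ t\in[n].\tag{2}$$

Let $z_v\doteq\alpha-\lambda\{S:v\in S\}$. Then $\sum_vz_v=nd^*$, and (2) gives

$$z_u\ge1,\qquad\lambda\{S:u\in S,\ |S|<t\}\ge t-z_u.\tag{3}$$

Let $G$ be the graph that joins two modules when they share a route. For adjacent $u,v$, inequality (2) with $t=1$ gives $\lambda\{S:u\in S,\ v\notin S\}\le z_v$. Let $D(u,v)$ be the least total $z$-weight of a path from $u$ to $v$, including both ends. Summing along this path gives

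$$\lambda\{S:u\in S,\ v\notin S\}\le D(u,v)-z_u.\tag{4}$$

Let $U=\{v:D(u,v)\le r\}$ be nonempty. Each set of size less than $\lceil|U|/2\rceil$ misses at least half of $U$. Summing (4) over $v\in U$ and applying (3), we obtain $|U|(r-z_u)\ge\frac{|U|}2\big(\frac{|U|}2-z_u\big)$. Therefore

$$|\{v:D(u,v)\le r\}|\le4r.\tag{5}$$

*Part (c), lower bound: rounding.* Order the vertices uniformly at random. For each $R\in\{\frac12,1,2,4,\dots\}$, independently draw $r$ uniformly from $[R,2R)$. The *center* of $v$ at scale $R$ is the first vertex $c$ with $D(c,v)-z_v\le r$. It exists because $c=v$ qualifies. Let $X_R$ be the set of $v$ whose center has $D(c,v)>r$.

If $u,v\notin X_R$ are adjacent, the center of each qualifies for the other, so their centers coincide. By (5), every component of $G-X_R$ has at most $8R$ vertices. Also $X_{1/2}=[n]$, and $X_R$ is empty for large $R$. Let $R(v)$ be the largest $R$ with $v\in X_R$.

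In each component of $G$, make a vertex with the largest $R(v)$ the root, delete it, and recurse. Routes are cliques of $G$, so the resulting forest $F$ is a nesting. The set $F_v$ is connected and avoids $X_{2R(v)}$. Hence $|F_v|\le16R(v)$.

List the vertices $c_1,c_2,\dots$ of the component of $v$ by increasing $D(c_j,v)$. For $v$ to lie in $X_R$ with center $c_j$, two independent events must occur:

- The radius $r$ lies in $I_j\doteq[D(c_j,v)-z_v,\ D(c_j,v))$, an interval of length $z_v$.
- The vertex $c_j$ precedes $c_1,\dots,c_{j-1}$, which has probability $1/j$.

Therefore

$$\mathbb E\,R(v)\le\sum_RR\Pr[v\in X_R]\le\sum_j\frac1j\sum_R\operatorname{length}\big(I_j\cap[R,2R)\big)\le(1+\ln n)\,z_v.$$

Summing over $v$ gives $\mathbb E\,d(F)\le16(1+\ln n)\,d^*$. ∎

### B.3 Proof of Theorem 5

The function $\varphi(s)=1/\sum_{j=0}^{A-1}(1-s)^j$ is nondecreasing, and $\varphi(1)=1$. Comparing with Riemann sums gives

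$$c_An\ \le\ 1+\sum_{k=1}^{n-1}\big(1-\varphi(k/n)\big)\ \le\ c_An+1.\tag{6}$$

*Part (a).* We may assume $A\le n$. Let $n'=n-A+1$ and fix a cover. For $k\le n'$, a uniform set of size $k$ meets a given route with probability at most $1-(1-k/n')^A$. Averaging (1) over these sets gives $\Pr[t\le k]\ge(n'/n)\,\varphi(k/n')$. For $k>n'$, (1) gives $\Pr[t\le k]\ge n'/n$.

In both cases, $\Pr[t\le k]\ge\varphi(k/n)-(A-1)/n$. By (6), $\mathbb E\,t\le c_An+A$.

*Part (b).* Draw $e$ from the given distribution, and independently draw $t$ with $\Pr[t\le k]=\varphi(k/n)$ for $k\in[n]$. Flatness gives (1), and (6) gives $\mathbb E\,t\ge c_An$. Since routes and levels are independent, sorting by level leaves the routes i.i.d. So the stream of Lemma 3 has the law of the first $N$ samples of the given stream. ∎

### B.4 Proof of Theorem 6

*Part (a), the distribution.* Let $\tau\doteq\Delta/B$. Assign each term $\ell_{i,e}$ to the deepest node that $e$ meets, and let $L_{i,v}$ be the cumulative loss assigned to node $v$. Write $\xi$ for a value of the weights at $v$, and $a$ for values of its proper ancestors. From the leaves upward, define

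$$Q_v^i(a,\xi)\doteq L_{i,v}(a,\xi)+\sum_{u\text{ child of }v}\Phi_u^i(a,\xi),\qquad \Phi_v^i(a)\doteq-\tau s_v\ln\Big(2^{-bk_v}\sum_\xi e^{-Q_v^i(a,\xi)/(\tau s_v)}\Big).$$

Both are nondecreasing in $i$. Let $\Phi^i$ be the sum of $\Phi_v^i$ over the roots, so that $\Phi^0=0$. For every $\xi$, we have $\Phi_v^i(a)\le Q_v^i(a,\xi)+\tau s_vbk_v\ln2$. Applying this recursively at a minimizer of $L_i$ gives

$$\Phi^i\le L_i^\star+\tau B.\tag{7}$$

Let $p^i$ be the law obtained by sampling from the roots downward, with $p_v^i(\xi\mid a)\propto e^{-Q_v^i(a,\xi)/(\tau s_v)}$. By (7), this process reaches only values at which $Q_v^i$ and $\Phi_v^i$ are finite. Moreover,

$$\Phi_v^i(a)=\mathbb E_{\xi\sim p^i_v(\cdot\mid a)}\,Q_v^i(a,\xi)+\tau s_v\,\mathrm{KL}\big(p_v^i(\cdot\mid a)\,\|\,\text{uniform}\big).$$

Dropping the divergence and recursing gives $\mathbb E_{p^i}L_i\le\Phi^i\le L_i^\star+\Delta$.

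*Part (a), the update.* The learner starts from $\theta^0\sim p^0$. At time $i$, it visits the roots. At a visited node $v$ with current values $(a,\xi)$, it computes

$$\delta_\xi\doteq\frac{Q_v^i(a,\xi)-Q_v^{i-1}(a,\xi)}{\tau s_v}\in[0,\infty].$$

With probability $e^{-\delta_\xi}$, it keeps $\xi$ and visits the children. Otherwise, it resamples the whole subtree from $p^i$ given $a$.

Given that $v$ is visited with ancestor values $a$, its subtree has law $p^{i-1}$ given $a$. So $v$ is kept with probability

$$Z\doteq\sum_\xi p_v^{i-1}(\xi\mid a)\,e^{-\delta_\xi}=\exp\Big(-\frac{\Phi_v^i(a)-\Phi_v^{i-1}(a)}{\tau s_v}\Big),$$

and a kept value has law $p_v^i(\cdot\mid a)$. Given the kept value, the subtrees of the children are updated independently. By induction on height, the updated subtree has law $p^i$ given $a$. Hence $\theta^i\sim p^i$, which proves the loss bound. For hard constraints, a finite expected loss means that all constraints hold almost surely.

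*Part (a), the cost.* Let $\kappa_v(a)$ be the probability that $v$ is visited with ancestor values $a$. Define

$$Y_v\doteq\sum_a\kappa_v(a)\big(\Phi_v^i(a)-\Phi_v^{i-1}(a)\big),$$

omitting terms of probability zero here and below. Since $1-Z\le-\ln Z$, resampling initiated at $v$ costs at most $Y_v/\tau$ rewrites in expectation.

For a child $u$ of $v$, we have $\kappa_u(a,\xi)=\kappa_v(a)\,p_v^{i-1}(\xi\mid a)\,e^{-\delta_\xi}$. Using $\delta e^{-\delta}\le1-e^{-\delta}$,

$$\sum_{u\text{ child of }v}Y_u\le\tau s_v\sum_a\kappa_v(a)\sum_\xi p_v^{i-1}(\xi\mid a)\,\delta_\xi e^{-\delta_\xi}\le\tau s_v\sum_a\kappa_v(a)(1-Z)\le Y_v.$$

So on each of the $h$ levels, the $Y_v$ sum to at most $\Phi^i-\Phi^{i-1}$. Summing over time, the expected cost is at most $h\Phi^i/\tau$, and (7) completes the proof.

*Part (b).* Parity equations are hard constraints, so the lower bound is Lemma 3 over $\mathbb F_2$ with $m=b$.

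For the upper bound, take an optimal nesting $F$. Merge each vertex with its parent when they have the same value of $\lfloor\log_2|F_v|\rfloor$. The new forest has at most $1+\log_2n$ levels. The node that contains module $v$ has fewer than $2|F_v|$ modules in its subtree. So $B\le2bn\,d$, and part (a) applies.

*Part (c).* The upper bound follows from (a). For the lower bound, we first make changes at high nodes expensive, and then construct a random stream by induction.

*Step 1: making changes expensive.* Let $k=\lfloor b/7\rfloor$. Give each module a *payload* of $k$ bits and a *tag* of $6k$ bits. The first constraints require the tag of each $v$ to equal a fixed linear function of the payloads on the path from the root to $v$, inclusive. Choose these functions independently and uniformly.

Let $s=|F_v|$, and fix a change of payloads that is nonzero at $v$ and zero at its proper ancestors. The changes of the $s$ tags in $F_v$ are independent and uniform. At least half of them vanish with probability at most $2^{s-3ks}$. A union bound over the at most $2^{ks}$ changes within $F_v$, and over $v$, gives a total probability of at most $n2^{-k}<1$.

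We may therefore fix the functions so that the following holds, with leaves at height one: *changing the payload of a node of height $j$, but of none of its proper ancestors, costs at least $2^{j-1}$ rewrites.*

*Step 2: the inductive claim.* Let $q=\lfloor k/256\rfloor$ and $N_j=q(j+15)^2$. For a node $v$ of height $j$ and ancestor payloads $a$, we construct a random stream $\Gamma(v,a)$ of constraints on payloads along paths through $v$. It is divided into $N_j$ *chunks* and has two properties.

1. Its constraints are vacuous unless the ancestor payloads equal $a$. When they do, the whole stream can be satisfied by payloads in $F_v$.
2. Suppose that a learner must keep the ancestor payloads at $a$, but may quit a chunk at any moment, even after seeing a constraint, for a fee of $2^{j-1}$. Conditional on the earlier chunks, its expected rewrites plus fee in each chunk are at least $2^{j-2}$.

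For $j=1$, chunk $i\le N_1\le k$ sets bit $i$ of the payload to a uniform value. This costs at least $1/2$.

*Step 3: the induction.* Let $v$ have height $j+1$. For each payload $\xi$ of $v$, concatenate the streams of its two children with ancestor payloads $(a,\xi)$, all drawn independently. This gives each $\xi$ a queue of $2N_j$ chunks.

In a *round*, group the values $\xi$ with nonempty queues by the number of chunks already played. In each group, choose a uniformly random half, rounded up, and play the next chunk of each chosen value. Then, for ancestor payloads $a$, forbid every value whose queue has become empty. A new chunk consists of four rounds.

At the start of a round, the learner's payload at $v$ has a nonempty queue. It is chosen with probability at least $1/2$. By Step 1, changing it costs more than the fee $2^{j-1}$, so we may count such a change as quitting. By induction, a round with fee $2^{j-1}$ costs at least $2^{j-3}$ in expectation.

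The new fee $2^j$ pays the fee $2^{j-1}$ for the round in which the learner quits, and $2^{j-3}$ for each later round of the chunk. So a new chunk costs at least $2^{j-1}$, which is property 2.

For property 1, it suffices that some queue survives $R=4N_{j+1}$ rounds. For $i<2N_j$, let $f_r(i)$ count the values with at most $i$ chunks played after $r$ rounds. Then $f_{r+1}(i)\ge\frac12\big(f_r(i-1)+f_r(i)\big)-\frac12$, so

$$f_R(i)\ge2^k\Pr[\mathrm{Bin}(R,\tfrac12)\le i]-R/2.$$

For even $R$ and integers $0\le g\le R/8$, it is known that $\Pr[\mathrm{Bin}(R,\frac12)\le R/2-g]\ge e^{-16g^2/R}/15$ (Matoušek and Vondrák, 2008, Proposition 7.3.2). Take $g=R/2-2N_j+1\le4q(j+16)$. Then $g\le R/8$ and $16g^2/R\le64q\le k/4$. Since $k\ge\max(h,256)$,

$$f_R(2N_j-1)\ge\tfrac1{15}2^ke^{-k/4}-2q(h+15)^2>0.$$

This completes the induction. At the root, the stream costs at least $N_h2^{h-2}=\Omega(bnh^2)$ in expectation. ∎

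### B.5 Further Comparisons

We first show that the separation does not depend on exact arithmetic or unbounded weights.

**Proposition 7.** *Modify Model 1 so that $\|\theta^\star\|_\infty\le1$, $\|x_i\|_2\le4$, and past samples need only be fit within $\epsilon=n^{-5/2}/20$. Let $m\ge n$, with $n$ sufficiently large. If all pairs are routes, the price is $\Omega(n)$. For a nested pattern with $h$ levels, it is $O(h^2\log m)$.*

*Proof.* For the upper bound, restrict the weights to a grid of mesh $\epsilon/(4\sqrt{mh})$. The rounded $\theta^\star$ fits every sample within $\epsilon$, so Theorem 6(a) applies with $b=O(m\log m)$.

For the lower bound, we use a real Tanner code (Tanner, 1981). There are an absolute constant $\gamma>0$ and a matrix $M\in\mathbb R^{\lfloor n/4\rfloor\times n}$ with $\|M\|\le4$ and $\|Mw\|_2\ge\|w\|_2/2$ for all $w$ with at most $\gamma n$ nonzero entries. A normalized Gaussian matrix has both properties with high probability (Davidson and Szarek, 2001; Baraniuk et al., 2008).

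Use $n$ coordinates of each module. First present the equations $M\theta_v=0$ and $\theta_v[u]=\theta_u[v]$. Their solution space has dimension $k\ge n^2/4$. Choose $k$ coordinates that maximize the absolute determinant of the corresponding rows of a basis matrix. By Cramer's rule, every coordinate of a solution is a combination of these with coefficients in $[-1,1]$.

Set the chosen coordinates of $\theta^\star$ to independent uniform values $\pm n^{-2}$, so that $\|\theta^\star\|_\infty\le1$. Reveal them one at a time. Each time, with probability at least $1/2$, the learner must move that coordinate by at least $n^{-2}-\epsilon$.

Suppose that its update $w$ is supported on a set $S$ of at most $\gamma n$ modules, and let $v\in S$. The earlier equations give $|w_v[u]|\le2\epsilon$ for $u\notin S$, and $\|Mw_v\|_2\le\epsilon\sqrt n$. So the entries of $w_v$ indexed by $S$ have norm at most

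$$2\big(\epsilon\sqrt n+4\cdot2\epsilon\sqrt n\big)=0.9\,n^{-2}<n^{-2}-\epsilon.$$

No such update suffices, so the expected cost is at least $\gamma nk/2$. Repeat this on $\lfloor m/n\rfloor$ disjoint groups of coordinates. ∎

**Remark 1 (A few forgotten samples).** Allowing a fixed number $f$ of past samples to be wrong at each time does not reduce the price, since the stream may repeat each sample $f+1$ times.

**Remark 2 (Smooth networks).** Suppose that $mn$ predictions are $C^1$ in the weights, and that their gradients at pretrained weights $\theta^\circ$ form a rigid list. Rigidity is an open condition, so it persists when each gradient is evaluated anywhere in a small ball around $\theta^\circ$. By the mean value theorem, an update within this ball that preserves a prediction is orthogonal to one such gradient of it. If $\theta^\star$ has a density on the ball, then the labels have a joint density. Hence Lemma 1 holds for every learner that stays in the ball.

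**Remark 3 (An efficient learner).** In Model 1, sparse elimination (George and Heath, 1980) attains the bound $d(F)$ in polynomial time. Take a new equation along its path from the deepest module to the root, cancelling each block using the equations stored at that module. If this fails at $v$, store the reduced equation there and recompute $F_v$ by back-substitution. Each module stores at most $m$ equations, so the total cost is at most $m\sum_v|F_v|$.

**Remark 4 (The fractional depth is needed).** Let the routes be the edges of the $r$-dimensional cube, with $n=2^r$. A random subcube of codimension $j$ meets a given edge with probability $2^{-j}(1+j/r)$. By (1), $\Pr[t>n/2^j]\le j/r$, so $d^*\le1+2n/r$. In any nesting, the vertices with $|F_v|>n/2$ separate the cube into components of size at most $n/2$. Such a separator has $\Omega(n/\sqrt r)$ vertices (Harper, 1966), so $d=\Omega(n/\sqrt r)$. The factor in Theorem 4(c) therefore cannot be $o(\sqrt{\log n})$.
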